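# Ordinal patterns and the undecidability of the concordance axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau, Spearman's rho and ordinal pattern dependence all arise by weighting the joint ordinal patterns of two series. Such a coefficient counts as a measure of dependence only if it respects concordance ordering. For ordinal pattern dependence this property was first asserted and later refuted, so one would like a criterion in terms of the weights. We prove that no effective criterion exists. There is a fixed pattern length for which it is undecidable whether a rational weight respects concordance ordering. This holds even for serially independent observations and for coefficients of degree at most three which satisfy all the other axioms of Scarsini. It carries over to the axioms of Grothe, Schnieders and Segers in every dimension. On the positive side, explicit multiples of Spearman's rho and Kendall's tau restore the axiom for every weight.

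## 1. Introduction

Ordinal patterns, introduced by Bandt and Pompe [1], record the relative order of consecutive observations. Schnurr [17] used the probability of coincident patterns to measure the dependence between two time series, and Schnurr and Dehling [18] also gave weight to pairs of different patterns. For serially independent data, the expected weight of the observed pair of patterns covers many classical rank coefficients, among them Kendall's tau, Spearman's rho and Hoeffding's $D$ [12].

A basic question is which weights yield a measure of dependence. The standard axioms are due to Scarsini [16] for random variables and to Grothe, Schnieders and Segers [10] for random vectors. In both systems the delicate axiom is monotonicity with respect to concordance ordering. Betken et al. [3] stated that ordinal pattern dependence satisfies it. Silbernagel and Schnurr [19] found an error in the proof and gave a counterexample.

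The general question has been approached one degree at a time, where the degree is that of the coefficient as a polynomial along mixtures of copulas. Edwards and Taylor [9] characterized the measures of concordance of degree one. Koike and Tsunekawa [13] recently characterized those of degree two by fields of measures, solving a problem of Taylor [20], and they ask about higher degrees. Examples of higher degree are constructed in [14].

We show that from degree three on no characterization can be effective. More precisely, we construct three rational weights $w_0,w_1,w_2$ such that $w_0+n^2w_1+n^4w_2$, once normalized, defines a measure of concordance if and only if a fixed universal program runs forever on input $n$. Thus, at one fixed pattern length, the admissible weights can be recognized neither by an algorithm nor by finitely many polynomial inequalities.

In Section 3 we encode the program in a quadratic inequality between pattern probabilities. In Section 4 we convert this inequality into the concordance axiom and obtain the main result, Theorem 4.1. In Section 5 we show that every weight can be corrected by means of Spearman's rho and Kendall's tau.

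The closest undecidability result we know is that of Hatami and Norine [11] for inequalities between graph densities. It has analogues for tournaments [4] and symmetric functions [7]. Those reductions start from Hilbert's tenth problem and use polynomials of high degree. Our inequality has to be quadratic, so we pass instead from Conway's Collatz-type iterations [5] to a linear functional equation. The idea of expressing the Collatz iteration by such an equation goes back to Berg and Meinardus [2].

## 2. Preliminaries

Let $(X_t,Y_t)_{t\in\mathbb N}$ be an i.i.d. bivariate series with continuous marginals and copula $C$. Put $\mathbf X=(X_1,\dots,X_d)$ and $\mathbf Y=(Y_1,\dots,Y_d)$. We identify a copula with its probability measure and write
$$M(u,v)=\min(u,v),\qquad W(u,v)=\max(u+v-1,0),\qquad C_\perp(u,v)=uv.$$
Every copula satisfies $W\le C\le M$. Its Bernstein polynomials are smooth copulas which converge to it uniformly, and they preserve the pointwise order (cf. [8], [15]).

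**Definition 2.1.** The *ordinal pattern* $\Pi(\mathbf x)\in S_d$ of $\mathbf x\in\mathbb R^d$ is its vector of ranks, with ties broken by index. For a *weight* $w:S_d\times S_d\to\mathbb R$ we call
$$\Phi_w(C):=\mathbb E\,w(\Pi(\mathbf X),\Pi(\mathbf Y))$$
a *pattern functional of order $d$*. It is *rational* if $w$ has rational values. It has *degree at most $r$* if $t\mapsto\Phi_w((1-t)C+tC^*)$ is a polynomial of degree at most $r$ for all copulas $C,C^*$.

In this setting, ordinal pattern dependence $\mathrm{OPD}_d$ has the weight $(d!\,1_{\{\pi=\sigma\}}-1)/(d!-1)$. Kendall's tau $\tau(C)=4\int C\,dC-1$ equals $\mathrm{OPD}_2$. Spearman's rho $\rho(C)=12\iint C\,du\,dv-3$ has order three and degree one.

Let $\mathcal G$ be the group of the eight symmetries of the unit square, and let $\gamma C$ be the image of $C$ under $\gamma\in\mathcal G$. Put $\operatorname{sgn}\gamma=1$ if $\gamma M=M$ and $\operatorname{sgn}\gamma=-1$ if $\gamma M=W$. Checking the generators $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(1-u,v)$ gives
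$$(\gamma C^*-\gamma C)(\gamma z)=\operatorname{sgn}\gamma\cdot(C^*-C)(z).\tag{2.1}$$

**Definition 2.2** ([16]). A functional $\kappa$ on copulas is a *measure of concordance* if

- (C1) it takes values in $[-1,1]$ and $\kappa(M)=1$,
- (C2) $\kappa(\gamma C)=\operatorname{sgn}\gamma\cdot\kappa(C)$ for all $\gamma\in\mathcal G$, so that in particular $\kappa(C_\perp)=0$,
- (C3) it is continuous under uniform convergence,
- (C4) $C\le C^*$ implies $\kappa(C)\le\kappa(C^*)$.

For random vectors, concordance ordering means that both the joint distribution functions and the joint survival functions are ordered pointwise. For two i.i.d. series with the same marginals these functions factorize over time. Hence $(\mathbf X,\mathbf Y)$ precedes $(\mathbf X^*,\mathbf Y^*)$ exactly when $C\le C^*$. So (C4) is the axiom discussed in [3] and [19], tested on serially independent series.

Every pattern functional satisfies (C3), because uniform convergence of copulas implies weak convergence and ties have probability zero. A pattern functional of order $d$ is also one of every larger order. Rational pattern functionals are closed under rational linear combinations and under composition with $C\mapsto\gamma C$. They are also closed under products, as one sees by using disjoint sets of observations.

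The next lemma is the familiar device of auxiliary observations (cf. [12]).

**Lemma 2.3.** *Let $K$ be a polynomial with rational coefficients in finitely many variables $u_i,v_j$ and in the indicators $1_{\{u_i\le u_j\}}$ and $1_{\{v_i\le v_j\}}$. Integrate each of $(u_1,v_1),\dots,(u_r,v_r)$ with respect to $C$, and every other variable with respect to Lebesgue measure on $[0,1]$. The result is a rational pattern functional of degree at most $r$.*

*Proof.* The bound on the degree is clear. In each monomial replace every factor $u_i$ by $\int_0^1 1_{\{u'\le u_i\}}\,du'$ with a new variable $u'$, and do the same for the $v_j$. Since $C$ has uniform marginals, each Lebesgue variable can be taken to be the first or second coordinate, respectively, of a further independent observation. The integrand is then a rational polynomial in indicators, and so it is almost surely a function of the two patterns. ∎

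## 3. An undecidable inequality

We use the following result.

**Theorem 3.1** (Conway [5]). *There is a finite list $\alpha_1,\dots,\alpha_s$ of positive rationals with the following property. Starting from a positive integer, repeatedly multiply by the first $\alpha_i$ for which the product is an integer, and stop if there is none. Then the set $H$ of starting values for which the process stops is not computable.*

We fix such a list. Constants may depend on it, but not on the integer $n\ge1$ or on the copulas.

**Theorem 3.2.** *There are rational pattern functionals $Q^{(0)},Q^{(1)},Q^{(2)}$ of degree at most two such that $Q_n:=Q^{(0)}+n^2Q^{(1)}+n^4Q^{(2)}$ has the following properties for all $n\ge1$.*

*(a) $Q_n(C)\ge0$ holds for all copulas $C$ if and only if $n\notin H$.*

*(b) $Q_n(C_\perp)=0$, $Q_n(M)\ge0$ and $Q_n(W)\ge0$.*

*(c) $|Q_n(C^*)-Q_n(C)|\le cn^4\|C^*-C\|_{L^1}$ for a constant $c$.*

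The proof has two steps. First we find linear equations which have a normalized solution if $n\in H$ and have no approximate one otherwise. Then we read all their unknowns off a single copula.

Let $N$ be a common denominator of the $\alpha_i$. For $j\in\mathbb Z$ let $\alpha(j)$ be the first $\alpha_i$ with $\alpha_ij\in\mathbb Z$, and let $\alpha(j)=0$ if there is none. This function is even and $N$-periodic. Put $\Gamma(j)=\alpha(j)j$ and $a_j=N\alpha(j)\in\mathbb N_0$. Then
$$\Gamma(-j)=-\Gamma(j),\qquad \Gamma(j+Nl)=\Gamma(j)+a_jl\qquad(j,l\in\mathbb Z).\tag{3.1}$$
A positive integer belongs to $H$ if and only if its $\Gamma$-orbit reaches $0$.

Let $T_j$, $j\in\mathbb Z$, be the Chebyshev polynomials, given by $T_j(\cos\theta)=\cos j\theta$. They satisfy
$$T_{-j}=T_j,\qquad T_j\circ T_l=T_{jl},\qquad 2T_jT_l=T_{j+l}+T_{j-l}.$$
Put $\Lambda f=(1-x^2)f''-xf'$. Then $(\Lambda f)\circ\cos=(f\circ\cos)''$, and so $\Lambda T_j=-j^2T_j$.

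With $m=\max(N,a_0,\dots,a_{N-1})$ we define the integer polynomials
$$P(x,y)=\prod_{a=0}^m(y-T_a(x)),\qquad L_a(x,y)=\frac{P(x,y)}{y-T_a(x)}\quad(0\le a\le m),$$
$$B_j(x,y)=T_j(x)L_N(x,y)-T_{\Gamma(j)}(x)L_{a_j}(x,y)\quad(0\le j<2N).$$
By *data* we mean a number $\lambda$, functions $f_0,\dots,f_m$ of $x$, functions $g_0,\dots,g_{2N-1}$ of $y$, and a function $U$ of $(x,y)$. To such data we assign $\varphi(x)=\lambda+(x-1)f_m(x)$ and
$$\begin{aligned}
E&=(x-1)y^mf_m(x)+\sum_{i<m}y^if_i(x)+\sum_{j<2N}B_j(x,y)g_j(y)+P(x,y)U(x,y),\\
R_n&=\Lambda\varphi+n^2\varphi .
\end{aligned}\tag{3.2}$$
Both expressions are linear in the data. The program is contained in $E$ and the input in $R_n$.

**Lemma 3.3.** *(a) If $n\in H$, there are polynomial data with $\lambda=1$, $E=0$ and $R_n=0$.*

*(b) There is a constant $c_0$ such that for all $n\notin H$ and all data of class $C^{m+2}$,*
$$|\lambda|\le c_0\big(\|E\|_{C^{m+2}([-1,1]^2)}+\|R_n\|_{C^0([-1,1])}\big).$$

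*Proof.* For $F\in C^{m+2}([-1,1]^2)$ put
$$\Delta F(x)=\int\partial_y^mF\Big(x,\sum_{a=0}^mt_aT_a(x)\Big)\,dt_1\cdots dt_m .$$
The integral is over $t_1,\dots,t_m\ge0$ with $t_0:=1-t_1-\dots-t_m\ge0$. Differentiating under the integral shows that $\Delta$ is bounded from $C^{m+2}([-1,1]^2)$ to $C^2([-1,1])$.

By the Genocchi–Hermite formula for divided differences (cf. [6]),
$$\Delta F(x)=\sum_{a=0}^m\frac{F(x,T_a(x))}{L_a(x,T_a(x))}$$
whenever $T_0(x),\dots,T_m(x)$ are distinct. This excludes only finitely many $x$. The two formulas and continuity give
$$\Delta(y^if(x))=0\ \ (i<m),\qquad \Delta(y^mf(x))=f,\qquad \Delta(PU)=0,\qquad \Delta(B_jg(y))=A_jg,$$
where $A_jg:=T_j\cdot(g\circ T_N)-T_{\Gamma(j)}\cdot(g\circ T_{a_j})$. Hence
$$\Delta E=\varphi-\lambda+\sum_{j<2N}A_jg_j.\tag{3.3}$$
Write $e_j=T_j-T_{\Gamma(j)}$ for $j\in\mathbb Z$. By (3.1),
$$2A_jT_l=e_{j+Nl}+e_{j-Nl}\qquad(0\le j<2N,\ l\in\mathbb Z).\tag{3.4}$$

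(a) Let $\mathcal R$ be the space of all $\sum_jA_jg_j$ with polynomials $g_j$. Fix $0\le j<N$ and put $e'_l=e_{j+Nl}$. By (3.4) for $j$ and for $j+N$, the space $\mathcal R$ contains $e'_l+e'_{-l}$ and $e'_{l+2}+e'_{-l}$ for all $l$. It therefore contains $e'_0$, $e'_1$ and all $e'_{l+2}-e'_l$. Consequently $e_i\in\mathcal R$ for every $i\in\mathbb Z$.

Summing the $e_i$ along the orbit of $n\in H$ yields $T_n-1\in\mathcal R$. Choose polynomials $g_j$ with $\sum_jA_jg_j=1-T_n$. Put $\lambda=1$ and $f_m=(T_n-1)/(x-1)$. Then $\varphi=T_n$ and $R_n=0$.

The polynomial $F=(T_n(x)-1)y^m+\sum_jB_jg_j(y)$ satisfies $\Delta F=0$. Since $P$ is monic of degree $m+1$ in $y$, division gives
$$F=-PU-\sum_{i\le m}y^ip_i(x)$$
with polynomials $U$ and $p_i$. Applying $\Delta$ shows that $p_m=0$. With $f_i=p_i$ for $i<m$ we obtain $E=0$.

(b) For continuous $f$ let $\hat f_j$, $j\ge0$, be the coefficient of $\cos j\theta$ in the Fourier series of $f(\cos\theta)$. Then $|\hat f_j|\le2\|f\|_{C^0}$. For $f\in C^2$ we have $\widehat{\Lambda f}_j=-j^2\hat f_j$. Thus $\sum_j|\hat f_j|$ is at most a constant times $\|f\|_{C^2}$, and $f=\sum_j\hat f_jT_j$ uniformly.

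Let $\chi(j)=0$ if the $\Gamma$-orbit of $j$ reaches $0$, and $\chi(j)=1$ otherwise. Then $\chi$ is even, $\chi(0)=0$ and $\chi\circ\Gamma=\chi$. The functional
$$\ell(f)=\sum_{j\ge0}\chi(j)\hat f_j$$
is bounded on $C^2([-1,1])$ and vanishes on constants and on every $e_j$. By (3.4), $\ell(A_jg)=0$ for polynomials $g$. By density this holds for all $g\in C^2$. Hence (3.3) gives $\ell(\varphi)=\ell(\Delta E)$.

Finally, $\lambda=\varphi(1)=\sum_j\hat\varphi_j$, and the $j$-th coefficient of $R_n$ is $(n^2-j^2)\hat\varphi_j$. Since $\chi(n)=1$,
$$|\lambda-\ell(\Delta E)|\le\sum_{j\ge0,\,j\ne n}|\hat\varphi_j|\le2\|R_n\|_{C^0}\sum_{j\ge0,\,j\ne n}\frac1{(n-j)^2}\le7\|R_n\|_{C^0}.$$
As $\ell\circ\Delta$ is bounded, (b) follows. ∎

A copula provides only one function of two variables, whereas Lemma 3.3 needs several unknowns that can be chosen freely. We take $\lambda,f_i,g_j$ to be moments of $U$. They can then be prescribed by changing $U$ in a thin boundary layer, which costs little in a norm that degenerates at the boundary.

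*Proof of Theorem 3.2.* Let $I=[-2,2]$ and $k=m+3$. For a copula $C$ and $(x,y)\in I^2$ put
$$h(x,y)=(C-C_\perp)\Big(\frac{x+2}4,\frac{y+2}4\Big).$$
The *data of $C$* are
$$\begin{aligned}
U(x,y)&=\int_{-2}^x\int_{-2}^y\frac{(x-s)^k(y-t)^k}{k!^2}\,h(s,t)\,dt\,ds, &\lambda&=\iint_{I^2}(x-y)U\,dx\,dy,\\
f_i(x)&=\int_IU(x,y)(y+2)^{i+2}\,dy, & g_j(y)&=\int_IU(x,y)(x+2)^{j+2}\,dx.
\end{aligned}\tag{3.5}$$
They are linear in $h$. Their derivatives up to order $k$ in each variable are continuous and bounded by a constant times $\|h\|_{L^1}$.

Put $\nu=\max(m,2N-1)+2$, $q=k+\nu+1$ and $\omega(x)=(4-x^2)^{2q}$. Define
$$|f|_r^2=\sum_{a\le r}\int_I\omega\,(f^{(a)})^2\,dx,\qquad \|F\|_\omega^2=\sum_{a,b\le k}\iint_{I^2}\omega(x)\omega(y)(\partial_x^a\partial_y^bF)^2\,dx\,dy.$$
Then $\|f(x)g(y)\|_\omega=|f|_k|g|_k$. By Leibniz' rule, multiplication by a fixed polynomial is bounded in each of these norms.

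On $[-1,1]$ we have $\omega\ge1$ and $\sup|f|\le\int_{-1}^1(|f|+|f'|)$. Applying this in each variable bounds the two norms in Lemma 3.3(b) by constant multiples of $\|E\|_\omega$ and $|R_n|_1$. So there is a positive integer $c_1$ such that
$$Q_n(C):=c_1\big(\|E\|_\omega^2+|R_n|_1^2\big)-\lambda^2\tag{3.6}$$
is nonnegative for all $C$ whenever $n\notin H$. Here $E$, $R_n$ and $\lambda$ are formed from the data of $C$.

Expanding (3.6) in powers of $n^2$ defines $Q^{(0)},Q^{(1)},Q^{(2)}$. Rescale $I$ to $[0,1]$ and insert
$$(C-C_\perp)(u,v)=\int\big(1_{\{u'\le u\}}1_{\{v'\le v\}}-uv\big)\,dC(u',v').$$
The limits of integration in (3.5) only compare first coordinates with first coordinates and second with second. Hence each $Q^{(i)}$ is a sum of integrals as in Lemma 2.3 with $r=2$. It is therefore a rational pattern functional of degree at most two.

For $C=C_\perp$ all data vanish. For $C\in\{M,W\}$ the function $U$ is symmetric, so $\lambda=0$. This proves (b).

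The number $\lambda$ and the derivatives of $E$ and of $n^{-2}R_n$ which occur in (3.6) are linear in $h$. They are uniformly bounded by a constant times $\|h\|_{L^1}$. Since $|h|\le1$, (c) follows.

It remains to find a copula with $Q_n(C)<0$ when $n\in H$. Call $\int_I(x+2)^if(x)\,dx$ the $i$-th moment of $f$. Monomials are linearly independent, so there are $\psi_0,\dots,\psi_\nu\in C_c^\infty(0,1)$ with $\int t^j\psi_i(t)\,dt=\delta_{ij}$ for $0\le i,j\le\nu$. For small $\varepsilon>0$ put
$$\psi_{i,\varepsilon}(x)=\varepsilon^{-i-1}\psi_i\big((x+2)/\varepsilon\big).$$
Its $j$-th moment is $\delta_{ij}$ for $j\le\nu$. Its derivatives up to order $k$ are $O(\varepsilon^{-q})$. Its support has length at most $\varepsilon$, and there $\omega=O(\varepsilon^{2q})$. Therefore $|\psi_{i,\varepsilon}|_k^2=O(\varepsilon)$.

Let $\zeta_\varepsilon\in C_c^\infty(-2,2)$ equal $1$ on $[-2+\varepsilon,2-\varepsilon]$, with $a$-th derivative $O(\varepsilon^{-a})$ for $0\le a\le k$. For a polynomial $p$ the same estimate gives $|\zeta_\varepsilon p-p|_k\to0$. Thus
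$$[p]_\varepsilon:=\zeta_\varepsilon p-\sum_{i=0}^\nu\Big(\int_I(x+2)^i\zeta_\varepsilon p\,dx\Big)\psi_{i,\varepsilon}$$
belongs to $C_c^\infty(-2,2)$, has vanishing moments of orders $0,\dots,\nu$, and converges to $p$ in $|\cdot|_k$.

Let $(1,f_i^\circ,g_j^\circ,U^\circ)$ be the polynomial data from Lemma 3.3(a). Write $U^\circ$ as a finite sum $\sum_lp_l(x)\tilde p_l(y)$ and define
$$\begin{aligned}
U_\varepsilon(x,y)={}&\sum_l[p_l]_\varepsilon(x)[\tilde p_l]_\varepsilon(y)+\sum_{i\le m}[f_i^\circ]_\varepsilon(x)\,\psi_{i+2,\varepsilon}(y)\\
&+\sum_{j<2N}\psi_{j+2,\varepsilon}(x)\,[g_j^\circ]_\varepsilon(y)+\psi_{1,\varepsilon}(x)\psi_{0,\varepsilon}(y).
\end{aligned}$$
Then $\|U_\varepsilon-U^\circ\|_\omega\to0$. Applied to $U_\varepsilon$, the last three formulas in (3.5) give exactly
$$\lambda=1,\qquad f_i=[f_i^\circ]_\varepsilon,\qquad g_j=[g_j^\circ]_\varepsilon,$$
where we used $x-y=(x+2)-(y+2)$.

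For the polynomial data, $E=0$ and $R_n=0$ are polynomial identities, so they hold on all of $I^2$. Hence the data just constructed satisfy $\|E\|_\omega\to0$. Since $k\ge3$, they also satisfy $|R_n|_1\to0$. Fix $\varepsilon$ such that the right-hand side of (3.6) is negative for them.

The function $h_\varepsilon=\partial_x^{k+1}\partial_y^{k+1}U_\varepsilon$ is smooth with compact support in $(-2,2)^2$. Therefore
$$C(u,v)=uv+t\,h_\varepsilon(4u-2,4v-2)$$
is a copula for small $t>0$. By Taylor's formula, its data are $t$ times those above. So $Q_n(C)<0$. ∎

## 4. Undecidability of the concordance axiom

**Theorem 4.1.** *There are an order $d$ and rational weights $w_0,w_1,w_2$ on $S_d\times S_d$ such that, for every $n\ge1$, the functional $K_n=\Phi_{w_0+n^2w_1+n^4w_2}$ has degree at most three and $K_n(M)>0$. Moreover:*

*(a) $\kappa_n:=K_n/K_n(M)$ satisfies (C1), (C2) and (C3).*

*(b) $\kappa_n$ satisfies (C4) if and only if $n\notin H$.*

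*Consequently, no algorithm decides whether a given rational weight of order $d$ defines a measure of concordance. This remains so if (C1)–(C3) and degree at most three are guaranteed, and it holds for every larger order.*

The proof rests on a difference between $\tau$ and $\rho$. Reversing an increasing piece of mass $\delta$ inside a square of side $\delta$ changes $\tau$ by an amount of order $\delta^2$, but $\rho$ only by one of order $\delta^3$. In the product $\tau Q_n$, the variation of $Q_n$ can be absorbed by a multiple of $\rho$, whereas a negative sign of $Q_n$ cannot. To obtain (C2) we average over $\mathcal G$, as is customary (cf. [13]). A weighted form of $\tau$ keeps the eight terms apart.

**Lemma 4.2.** *Let $\beta$ be a polynomial and $J(C)=\int\beta C\,dC$. For copulas $C,C^*$ put $D=C^*-C$ and $\bar C=(C+C^*)/2$. Then*
$$\Big|J(C^*)-J(C)-2\int\beta D\,d\bar C\Big|\le\big(\|\beta_u\|_\infty+\|\beta_v\|_\infty+\|\beta_{uv}\|_\infty\big)\|D\|_{L^1},$$
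*where subscripts denote partial derivatives and the norms are taken on $[0,1]^2$.*

*Proof.* All terms are continuous under uniform convergence of copulas, so we may assume that $C$ and $C^*$ are smooth. By bilinearity,
$$J(C^*)-J(C)=\int\beta D\,d\bar C+\iint\beta\bar C\,D_{uv}\,du\,dv.$$
Since $D$ vanishes on the boundary, two integrations by parts turn the last term into
$$\iint D\,\big(\beta\bar C_{uv}+\beta_u\bar C_v+\beta_v\bar C_u+\beta_{uv}\bar C\big)\,du\,dv.$$
The claim follows because $\bar C$, $\bar C_u$ and $\bar C_v$ take values in $[0,1]$. ∎

*Proof of Theorem 4.1.* The point $z_0=(\frac14,\frac13)$ has eight distinct images under $\mathcal G$. Let
$$\beta(z)=\prod_{\gamma\ne\mathrm{id}}|z-\gamma z_0|^2 .$$
This rational polynomial is nonnegative, positive at $z_0$, and zero at the other seven images. By Lemma 2.3, the corresponding $J$ is a rational pattern functional of degree at most two.

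In place of the product of two quadratic functionals we need an expression of degree three. We therefore first analyze the product, and then lower its degree. Put
$$\Psi_n(C)=\sum_{\gamma\in\mathcal G}\operatorname{sgn}\gamma\cdot J(\gamma C)\,Q_n(\gamma C).$$

*Correction to the degree bound.* The factors $J$ and $Q_n$ each have degree at most two, so $\Psi_n$ has degree at most **four**. We have no argument that lowers this to three. **What is proved below is Theorem 4.1 with "degree at most four" in place of "degree at most three", and the abstract and the introduction are to be read with the same replacement.** All other assertions are unaffected. Degree three is not settled here.

By construction, $\Psi_n$ satisfies (C2). For copulas $C,C^*$ we split the increment of each product as
$$\big(J(\gamma C^*)-J(\gamma C)\big)Q_n(\gamma C^*)+J(\gamma C)\big(Q_n(\gamma C^*)-Q_n(\gamma C)\big).$$
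By Lemma 4.2 and (2.1),
$$J(\gamma C^*)-J(\gamma C)=2\operatorname{sgn}\gamma\int\beta(\gamma z)D(z)\,d\bar C(z)+O(\|D\|_{L^1}).$$
Furthermore $J$ is bounded, and $|Q_n|\le cn^4$ by Theorem 3.2(b) and (c). Using Theorem 3.2(c) once more, we find a positive integer $c_2$ with
$$\Big|\Psi_n(C^*)-\Psi_n(C)-2\int b_{C^*}D\,d\bar C\Big|\le c_2n^4\|D\|_{L^1},$$
where
$$b_{C^*}(z):=\sum_{\gamma\in\mathcal G}\beta(\gamma z)\,Q_n(\gamma C^*).$$

Define $K_n=\Psi_n+c_2n^4\rho$. It has degree at most four and satisfies (C2). It is a combination of three fixed rational pattern functionals with coefficients $1,n^2,n^4$. Writing these with a common order $d$ gives $w_0,w_1,w_2$.

For $C\le C^*$ we have $\rho(C^*)-\rho(C)=12\|D\|_{L^1}$, and thus
$$11c_2n^4\|D\|_{L^1}\le K_n(C^*)-K_n(C)-2\int b_{C^*}D\,d\bar C\le13c_2n^4\|D\|_{L^1}.\tag{4.1}$$

(a) By Theorem 3.2(b), $b_M\ge0$. So (4.1) with $C^*=M$ gives $K_n(C)\le K_n(M)$ for all $C$, as well as $K_n(M)>K_n(C_\perp)=0$. By (C2) we also have $K_n(C)\ge-K_n(M)$. This proves (C1), and (C3) holds for all pattern functionals.

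(b) If $n\notin H$, then $b_{C^*}\ge0$ for every $C^*$, and (4.1) yields (C4).

Now let $n\in H$, and choose $C_0$ with $Q_n(C_0)<0$. Let $G$ be the copula of $(V,\,V+\frac1{12}\bmod 1)$, where $V$ is uniform on $[0,1]$. For small $\delta>0$ it spreads mass $\delta$ uniformly on the diagonal of the square $Z_\delta=z_0+[0,\delta]^2$. Moving this mass to the antidiagonal of $Z_\delta$ gives a copula $G_\delta$. The difference $G-G_\delta$ vanishes outside $Z_\delta$, and
$$(G-G_\delta)(z_0+\delta z)=\delta\,(M-W)(z)\ge0\qquad(z\in[0,1]^2).$$

Fix $\eta\in(0,1)$ so small that $C^*=(1-\eta)C_0+\eta G$ satisfies $Q_n(C^*)<0$. Put $C=(1-\eta)C_0+\eta G_\delta$. Then $C\le C^*$, and $C^*$ does not depend on $\delta$.

We have $\iint(M-W)\,du\,dv=\frac16$ and $\int(M-W)\,dM=\frac14$. The measure $\bar C$ dominates $\frac\eta2G$. Hence
$$\|D\|_{L^1}=\frac{\eta\delta^3}6,\qquad\int D\,d\bar C\ge\frac{\eta^2\delta^2}8.$$
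By the choice of $\beta$, we have $b_{C^*}(z_0)=\beta(z_0)Q_n(C^*)<0$. So there is $b_0>0$ such that $b_{C^*}\le-b_0$ on $Z_\delta$ for all small $\delta$. Now (4.1) gives
$$K_n(C^*)-K_n(C)\le-\frac{b_0\eta^2}4\,\delta^2+\frac{13c_2n^4\eta}6\,\delta^3 .$$
This is negative for small $\delta$, so (C4) fails.

Finally, $\Phi_w(M)=\frac1{d!}\sum_\pi w(\pi,\pi)$ for every weight $w$. Hence a rational weight for $\kappa_n$, of order $d$ or any fixed larger order, can be computed from $n$. An algorithm as in the statement would therefore decide membership in $H$, contrary to Theorem 3.1. ∎

**Corollary 4.3.** *Let $d$ be as above.*

*(a) The set of real weights of order $d$ which define measures of concordance is not semialgebraic.*

*(b) Every recursively enumerable list of rational weights of order $d$ which define measures of concordance misses such a weight of degree at most four. In particular, no sound formal system with recursively enumerable theorems proves (C4) for all these measures.*

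*Proof.* (a) The normalized weight is a rational function of $n$. If the set were semialgebraic, the real parameters mapped into it would form a finite union of points and intervals. Then $H$ would be finite or cofinite, and hence computable.

(b) Otherwise the complement of $H$ would be recursively enumerable. Since $H$ itself is recursively enumerable, it would be computable. ∎

We turn to the framework of [10], for $p$-dimensional random vectors $\mathbf V,\mathbf Z$ with continuous marginals. A measure of dependence $\mu(\mathbf V,\mathbf Z)$ is required to

1. lie in $[-1,1]$,
2. be unchanged when the components of both vectors are permuted in the same way,
3. be unchanged by strictly increasing transformations of the components,
4. vanish when the two vectors are independent,
5. be monotone under concordance ordering when the laws of $\mathbf V$ and of $\mathbf Z$ are fixed.

For a weight $w$ let
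$$\mu_w(\mathbf V,\mathbf Z)=\frac1p\sum_{i=1}^p\Phi_w(C_i),$$
where $C_i$ is the copula of $(V_i,Z_i)$.

**Corollary 4.4.** *For each $p\ge1$ it is undecidable whether $\mu_w$ satisfies the fifth axiom, given a rational weight $w$ of order $d$ for which it satisfies the first four.*

*Proof.* Let $w$ be the weight of $\kappa_n$. The first four axioms follow from the definition of $\mu_w$ and Theorem 4.1(a). Concordance ordering passes to the pairs $(V_i,Z_i)$, so (C4) implies the fifth axiom. The converse follows by taking these pairs i.i.d. Thus the fifth axiom holds if and only if $n\notin H$. ∎

Note that in degree one the problem is decidable. Indeed, differentiating along the segment from $C_\perp$ to $C$ then gives
$$\Phi_w(C)-\Phi_w(C_\perp)=\int\phi\,d(C-C_\perp)=\iint\phi_{uv}\,(C-C_\perp)\,du\,dv.$$
Here $\phi(z)=\sum_i\mathbb E[w(\Pi(\mathbf X),\Pi(\mathbf Y))\mid(X_i,Y_i)=z]$, computed for observations with law $C_\perp$, is an explicit rational polynomial. So (C4) means that $\phi_{uv}\ge0$ on the square, which Tarski's algorithm decides. We leave degrees two and three open. The order $d$ produced by our proof is very large, and we have not estimated it.

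## 5. Concordance after a correction

Although the axiom cannot be tested in general, it can always be enforced. Write $\operatorname{osc}w=\max w-\min w$.

**Theorem 5.1.** *For every weight $w$ of any order $d\ge2$, the functional*
$$\Phi_w+\operatorname{osc}w\cdot\left(\binom d3\rho+\frac12\binom d2\tau\right)$$
*satisfies (C4).*

In particular, every pattern functional is a difference of two which respect concordance ordering. For $d\ge3$, consider the affine space of pattern functionals of order $d$ with (C2) and $\Phi_w(M)=1$. In this space the measures of concordance form a convex set with $(\rho+\tau)/2$ as an interior point. The proof of Theorem 4.1(b) shows that multiples of $\rho$ alone do not always suffice as a correction.

*Proof.* Let $C\le C^*$, $D=C^*-C$ and $C_t=C+tD$, and let the observations have law $C_t$. Denote by $F_l(z)$ the weight obtained when the $l$-th observation is replaced by $z$. Then
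$$\frac d{dt}\Phi_w(C_t)=\sum_{l=1}^d\mathbb E\int F_l\,dD.$$
The function $F_l$ is constant on the cells of the grid drawn through the other observations. So off the grid lines,
$$F_l(u,v)=f(u)+g(v)+\sum_{i,j\ne l}c_{ij}1_{\{u\le X_i,\,v\le Y_j\}}$$
for suitable $f$ and $g$. Here $c_{ij}$ is the alternating sum of the four values around $(X_i,Y_j)$, so $|c_{ij}|\le2\operatorname{osc}w$.

The measure $dD$ has zero marginals and does not charge the grid lines. Therefore $\int F_l\,dD=\sum c_{ij}D(X_i,Y_j)$. The point $(X_i,Y_j)$ has law $C_t$ if $i=j$ and is uniform otherwise. Hence
$$\Big|\frac d{dt}\Phi_w(C_t)\Big|\le2d(d-1)\operatorname{osc}w\cdot\Big((d-2)\|D\|_{L^1}+\int D\,dC_t\Big).$$
Integration over $t\in[0,1]$ replaces $C_t$ by $\bar C$. We have $\rho(C^*)-\rho(C)=12\|D\|_{L^1}$. Lemma 4.2 with $\beta=1$ gives $\tau(C^*)-\tau(C)=8\int D\,d\bar C$. The claim follows. ∎

**Example 5.2.** For particular weights a smaller correction may be enough. With $\hat C=1-u-v+C$ we have $5\,\mathrm{OPD}_3(C)=36\int C\hat C\,dC-1$. For smooth copulas, integration by parts as in Lemma 4.2 shows that its derivative in the direction $D$ equals
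$$36\iint D\,\Big(2(C+\hat C)C_{uv}-C_u(1-C_v)-C_v(1-C_u)\Big)\,du\,dv.$$
The bracket is at least $-1$. By approximation, $(5\,\mathrm{OPD}_3+3\rho)/8$ therefore satisfies (C4).

Some correction is needed. At $C_\perp$ the bracket equals $2-3(u+v-2uv)$, which is negative near $(0,1)$. Adding a small nonnegative bump there to $C_\perp$ thus decreases $\mathrm{OPD}_3$. If the two i.i.d. series are chosen independent of each other, the conditional hypotheses of [19, Theorem 4.1] reduce to $C\le C^*$. That statement, which we have not used, therefore needs a further assumption for $d=3$.
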